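# TESTS AND POSTERIOR CONVERGENCE UNDER CAPACITY RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

Independent identically distributed observations are used to test a distribution $P$ against a set $B$. The theorem of Le Cam and Birgé bounds the errors in terms of the number of small Hellinger balls needed to cover $B$. That number can greatly overstate the difficulty of the problem.

We replace it by a capacity. The resulting bound holds for all $P$ and $B$ and, up to numerical constants, contains the covering bound. When the square roots of the densities lie in a linear space of dimension $D$, it reduces the price of the dimension from $D$ to $D^{1/2}$, with no regularity assumption.

When the likelihood ratios are bounded, the capacity also gives a lower bound. It then determines the required number of observations, for every $B$, up to a factor proportional to the bound on the ratios. Under the same restriction it gives a necessary and sufficient condition for the posterior of a doubling prior to concentrate at the rate $n^{-1/2}$.

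## 1. Introduction

Fix a probability measure $P$ on a space $(\mathscr X,\mathscr A)$, and let $B$ be a set of probability measures on that space. Write $Qf=\int f\,dQ$ and $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. A test $\omega$ is the conditional probability of accepting $P$. The smallest sum of errors available with $n$ observations is

$$\pi_n(P,B)=\inf_\omega\ \sup_{Q\in B}\{P^n(1-\omega)+Q^n\omega\}.$$

Let $P$ be uniform on $[0,1]$ and consider two sets of alternatives. The first consists of about $e^D$ densities $1+\varepsilon r_j$, where the $r_j$ are Rademacher functions. The second consists of the densities equal to $1\pm\varepsilon$ on each of $D$ equal intervals. Both sets lie at Hellinger distance of order $\varepsilon$ from $P$, and both have metric entropy of order $D$ at a small multiple of that distance. Yet the first needs of the order of $D/\varepsilon^2$ observations, while $D^{1/2}/\varepsilon^2$ suffice for the second.

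Theorem 1 of Le Cam [12], used with Hellinger covering numbers, gives $D/\varepsilon^2$ in both cases. Our aim is a theorem of the same generality which tells such cases apart. We define a capacity $C_t(B)$ from the means and pairwise inner products of bounded functions of one observation, and prove that

$$\pi_n(P,B)\le 3\,C_{n/26}(B)^{1/2}\tag{1}$$

for every $P$ and $B$. If $dQ/dP\le1+\Lambda$ on $B$, with $\Lambda\ge1$, then also

$$\pi_n(P,B)\ge\tfrac34\,C_{\Lambda n}(B).\tag{2}$$

Thus, for bounded likelihood ratios, no other measure of the size of $B$ can save more than a constant factor in the number of observations. Neither convexity, symmetry nor compactness is assumed.

Section 2 contains the definition and two lemmas. Section 3 proves (1) and deduces the bounds for Hellinger covers and for linear dimension. Section 4 proves (2). Section 5 gives a necessary and sufficient version of Theorem 2 of [12], for a fixed prior on a dominated family. Section 6 treats Gaussian shifts, for which the best factor between the upper and lower sample sizes is 2.

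The covering method was developed by Birgé [4]. It supplies the tests in the posterior theory of Ghosal, Ghosh and van der Vaart [10, Theorem 7.1], and it also underlies [5]. Rates involving $D^{1/2}$ are known in particular models: see Ingster and Suslina [11] for Gaussian sequences and [8], [9], [16] for multinomials.

Our lower bound is the familiar second moment bound associated with Ingster. In [11] it is matched by tests for many specific alternatives, and [1] applies it to combinatorial ones. The new point is that, for bounded ratios or Gaussian shifts, it can be matched for every alternative set. We know of no earlier result of that generality.

The principal lemma was suggested by reverse hypercontractivity [6], [14] and by its use in testing problems by Liu, van Handel and Verdú [13]. It uses subsampling in place of resampling, and so needs no comparison between $Q$ and $P$. The decomposition in Section 5 follows an idea of Barron [3], who characterized exponential consistency on fixed neighborhoods.

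## 2. Capacity and mixtures of products

A *system of scores* is a probability measure $\nu$ on an index space, together with jointly measurable functions $\varphi_z:\mathscr X\to[-1,1]$. For $t>0$ its energy and its potential are

$$E_t=\iint e^{tP(\varphi_z\varphi_{z'})}\,\nu(dz)\nu(dz'),\qquad U_t(Q)=\int e^{t(Q\varphi_z-P\varphi_z)}\,\nu(dz).$$

**Definition.** The capacity of $B$ relative to $P$ is

$$C_t(B)=\inf\ \sup_{Q\in B}\frac{E_t}{U_t(Q)^2},$$

where the infimum is over all systems of scores. For empty $B$, put $C_t(B)=\pi_n(P,B)=0$.

The number $\iint[P(\varphi_z\varphi_{z'})]^j\,d\nu\,d\nu$ is the squared norm of $\int\varphi_z^{\otimes j}d\nu$ in $L_2(P^j)$. Hence $E_t\ge1$, and $E_t$ is nondecreasing in $t$. Since $U_t\le e^{2t}$,

$$E_t/U_t(Q)^2\ge e^{-4t}.\tag{3}$$

If $t'>t$, the scores $(t/t')\varphi_z$ have at $t'$ the potential $U_t$ and an energy at most $E_t$. Therefore $C_t(B)$ is nonincreasing in $t$.

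A mixture of likelihood ratios may have a large mean under $Q$ and still be small with high probability. The first lemma shows that this is remedied by squaring the mixture and averaging over random subsamples.

**Lemma 1.** *Let $a=1/13$. Let $u_z:\mathscr X\to[0,2]$ be jointly measurable and let $\nu$ be a finite nonzero measure. Put*

$$S=\iint\prod_{i=1}^n\big[1-a+a\,u_z(X_i)u_{z'}(X_i)\big]\,\nu(dz)\nu(dz').$$

*If the $X_i$ are independent with any common distribution $Q$, then*

$$\mathbb E\,S^{-1}\le\Big\{\int(1-a+aQu_z)^n\,\nu(dz)\Big\}^{-2}.$$

**Proof.** Let $c_z=1-a+aQu_z$. For $0\le j\le n$ put

$$M_j=\iint(c_zc_{z'})^{n-j}\prod_{i\le j}\big[1-a+a\,u_z(X_i)u_{z'}(X_i)\big]\,d\nu\,d\nu .$$

Then $M_n=S$, and the asserted bound is $1/M_0$. It is enough to show that $1/M_j$ is a supermartingale.

Condition on $X_1,\dots,X_j$. For $I\subset\{1,\dots,j\}$ define the positive measure

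$$\nu_I(dz)=\big[a^{|I|}(1-a)^{j-|I|}\big]^{1/2}c_z^{\,n-j}\prod_{i\in I}u_z(X_i)\ \nu(dz).$$

Expansion of the product gives $M_j=\sum_I\|\nu_I\|^2$. With $x=X_{j+1}$, it also gives

$$M_{j+1}=\sum_I\Big\{(1-a)\big[\nu_I(1/c)\big]^2+a\big[\nu_I(u(x)/c)\big]^2\Big\}.$$

The measure $m=M_j^{-1}\sum_I\|\nu_I\|\nu_I$ is a probability. By the Cauchy–Schwarz inequality, $\sum_I(\nu_If)^2\ge M_j(mf)^2$ for every bounded $f$.

Set $\kappa=m(1/c)$ and $\bar u(x)=m(u(x)/c)/\kappa$. Then $0\le\bar u\le2$ and $\kappa(1-a+aQ\bar u)=1$. It follows that

$$\frac{M_{j+1}}{M_j}\ge\kappa^2\big[1-a+a\bar u(x)^2\big]=\frac{1-a+a\bar u(x)^2}{(1-a+aQ\bar u)^2}.$$

The second derivative of $y\mapsto(1-a+ay^2)^{-1}$ has the sign of $3ay^2-(1-a)$. For $a=1/13$ this function is therefore concave on $[0,2]$. Jensen's inequality and the convexity of the square give

$$Q\,\frac1{1-a+a\bar u^2}\le\frac1{1-a+a(Q\bar u)^2}\le\frac1{(1-a+aQ\bar u)^2}.$$

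Thus the conditional expectation of $M_j/M_{j+1}$ is at most one. ∎

The second lemma is the classical property of equilibrium measures, in a form which needs no compactness.

**Lemma 2.** *Let $k$ be a bounded, symmetric, nonnegative function on $B\times B$. Let $J$ be the infimum of $\iint k\,d\nu\,d\nu$ over finitely supported probabilities on $B$. For each $\eta>0$ there is such a $\nu$ with*

$$\iint k\,d\nu\,d\nu\le J+\eta,\qquad \int k(Q,\cdot)\,d\nu\ge J-\eta\quad\text{for all }Q\in B.$$

**Proof.** For small $s>0$, take $\nu$ with $\iint k\,d\nu\,d\nu\le J+s^2$. Comparison with $(1-s)\nu+s\delta_Q$ gives

$$J\le(1-s)^2(J+s^2)+2s(1-s)\int k(Q,\cdot)\,d\nu+s^2\sup k .$$

Hence $\int k(Q,\cdot)\,d\nu\ge J-O(s)$, uniformly in $Q$. ∎

We shall also use Lemma 4 of [12]. It implies that, for every $B$ and all positive integers $k,n$,

$$\pi_{2kn}(P,B)\le[2\pi_n(P,B)]^k.\tag{4}$$

## 3. Construction of a test for sets of small capacity

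No relation between $P$ and the alternatives is assumed in the next theorem. They may even be mutually singular.

**Theorem 1.** *Fix a system of scores, $t>0$ and $0<\alpha<1$.*

(i) *If $n\ge26t$, there is a test $\omega$ such that, for every probability measure $Q$,*

$$P^n(1-\omega)\le\alpha,\qquad Q^n\omega\le\frac{2E_t}{\alpha\,U_t(Q)^2}.$$

*In particular, $\pi_n(P,B)\le3\,C_t(B)^{1/2}$ for every $B$.*

(ii) *If $n\ge52t$, there is a test $\omega$ such that, for all probability measures $R$ and $Q$,*

$$R^n(1-\omega)\le4\alpha\,e^{117\,t\,h^2(P,R)},\qquad Q^n\omega\le\frac{2E_t}{\alpha^3U_t(Q)^2}.$$

**Proof.** Suppose first that, when the true distribution is $Q$, one observes a Poisson process $\xi$ of intensity $13tQ$. With $a=1/13$, put

$$S(\xi)=\iint e^{-tP(\varphi_z+\varphi_{z'})}\prod_{x\in\xi}\big[1+a(\varphi_z+\varphi_{z'}+\varphi_z\varphi_{z'})(x)\big]\,d\nu\,d\nu .$$

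The exponential formula for Poisson processes gives $\mathbb E_PS=E_t$.

Add to $\mathscr X$ a point $*$ at which all scores vanish. For $m>13t$, apply Lemma 1 to $m$ observations from $(13t/m)Q+(1-13t/m)\delta_*$, with $u_z=1+\varphi_z$ and the measure $e^{-tP\varphi_z}\nu(dz)$. The resulting bound is

$$\Big\{\int(1+tQ\varphi_z/m)^m e^{-tP\varphi_z}\,d\nu\Big\}^{-2},$$

which tends to $U_t(Q)^{-2}$ as $m\to\infty$. The number of observations other than $*$ is binomial, and its probabilities converge to those of the Poisson law of mean $13t$. Fatou's lemma yields $\mathbb E_QS^{-1}\le U_t(Q)^{-2}$.

Accept $P$ when $S<E_t/\alpha$. By Markov's inequality this test has level $\alpha$, and it accepts under $Q$ with probability at most $E_t/(\alpha U_t(Q)^2)$.

To carry it out with $n\ge26t$ observations, draw an independent Poisson variable $N$ of mean $13t$. Use the first $N$ observations if $N\le n$, and accept otherwise. Chernoff's bound gives

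$$\Pr(N>n)\le e^{-13t(2\log2-1)}\le e^{-5t}.$$

By (3) this at most doubles the bound under $Q$. Minimization of $\alpha+2C_t(B)/\alpha$ then gives the bound on $\pi_n$, which is trivial if $2C_t(B)\ge1$. This proves (i).

For (ii), start from a process $\xi$ of twice the intensity and keep each point independently with probability $\frac12$. Let $A(\xi)$ be the conditional probability, given $\xi$, that the Poisson test of level $\alpha^2$ accepts the retained points. Accept $P$ when $A(\xi)\ge\alpha$. Under $Q$ this has probability at most $E_t/(\alpha^3U_t(Q)^2)$. The passage to $n\ge52t$ observations again at most doubles this bound, and it does not increase any probability of rejection.

Now let $R$ be the true distribution and $h=h(P,R)$. Write $R=R_1+R_2$ with $R_1=R\wedge4P$. The densities satisfy

$$(r-4p)_+\le\tfrac43(\sqrt r-\sqrt p)^2,\qquad (r\wedge4p-p)^2\le9p\,(\sqrt r-\sqrt p)^2 .$$

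Hence $\|R_2\|\le\frac83h^2$ and $P(dR_1/dP-1)^2\le18h^2$.

Decompose $\xi=\xi_1+\xi_2$ accordingly. All points of $\xi_2$ are discarded with probability $2^{-|\xi_2|}$, so $A(\xi)\ge2^{-|\xi_2|}A(\xi_1)$. Rejection therefore requires

$$A(\xi_1)<\tfrac12\qquad\text{or}\qquad 2^{|\xi_2|}>1/(2\alpha).$$

The likelihood ratio of the Poisson law of intensity $13tR_1$ to that of intensity $13tP$ has second moment at most $e^{234th^2}$. By the Cauchy–Schwarz inequality, $\mathbb E[1-A(\xi_1)]\le\alpha e^{117th^2}$. Also $\mathbb E\,2^{|\xi_2|}=e^{26t\|R_2\|}\le e^{117th^2}$. Each of the two events thus has probability at most $2\alpha e^{117th^2}$. ∎

To compare this theorem with the covering method we bound two capacities. Say that $B$ has *linear dimension at most $D$* if, for densities with respect to some σ-finite measure $\lambda$, the functions $\sqrt q-\sqrt p$, $Q\in B$, lie in a subspace of $L_2(\lambda)$ of dimension at most $D$.

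**Proposition 1.** (i) *If $h(Q,Q_0)\le h(P,Q_0)/5$ for all $Q\in B$, then*

$$C_t(B)\le\exp\{-t\,h^2(P,Q_0)/2\}.$$

(ii) *If $B$ has linear dimension at most $D$ and $h(P,Q)\ge\varepsilon>0$ on $B$, then*

$$C_t(B)\le\exp\Big\{-\min\Big(\frac{t^2\varepsilon^4}{6561\,D},\ \frac{t\varepsilon^2}{162}\Big)\Big\}.$$

**Proof.** For (i), let $h_0=h(P,Q_0)$ and use the function $\psi=(\sqrt{q_0}-\sqrt p)/(\sqrt{q_0}+\sqrt p)$ of [2], with $0/0=0$. One has $Q_0\psi-P\psi=2h_0^2$, and both $P\psi^2$ and $Q_0\psi^2$ are at most $2h_0^2$. For $Q\in B$,

$$|Q\psi-Q_0\psi|\le2\int|\sqrt q-\sqrt{q_0}|\sqrt{q_0}\,|\psi|+\int(\sqrt q-\sqrt{q_0})^2\le\Big(\frac45+\frac2{25}\Big)h_0^2 .$$

The single score $\psi/2$ therefore has $E_t\le e^{th_0^2/2}$ and $U_t(Q)\ge e^{th_0^2/2}$.

For (ii), we may suppose that the subspace has dimension exactly $D$. Let $e(x)\in\mathbb R^D$ be the vector of values of an orthonormal basis. Put

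$$\tau^2=\min\Big(\frac{\varepsilon^2}{81D},\frac1{2t}\Big),\qquad s=p+\tau^2|e|^2,\qquad\psi=\frac{\tau e}{\sqrt s},$$

with $\psi=0$ where $s=0$. Then $|\psi|\le1$ and $P\langle y,\psi\rangle^2\le\tau^2|y|^2$. Let $\sigma$ denote truncation to $[-1,1]$. Take the scores $\varphi_y=\sigma(\langle y,\psi\rangle)$, with $y$ distributed as a standard Gaussian vector $G$.

For fixed $y'$, the function $y\mapsto P(\varphi_y\varphi_{y'})$ is odd and has Lipschitz constant at most $\tau^2|y'|$. A centered function $f(G)$ with Lipschitz constant $L$ satisfies $\mathbb Ee^{tf(G)}\le e^{t^2L^2/2}$ [7, Theorem 5.5]. Therefore

$$E_t\le\mathbb E\,e^{t^2\tau^4|G|^2/2}=(1-t^2\tau^4)^{-D/2}\le e^{Dt^2\tau^4}.$$

Fix $Q\in B$ and put $v=\sqrt q-\sqrt p$ and $\kappa=t\tau^2/9\le1$. Choose $y$ so that $\langle y,e\rangle=\kappa v/\tau$. Then $|y|=\kappa\|v\|/\tau$ and $\langle y,\psi\rangle=\kappa v/\sqrt s$. Translation of $G$ by $y$ and Jensen's inequality give

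$$\log U_t(Q)\ge t\,\mathbb E(Q-P)\varphi_{G+y}-\tfrac12|y|^2 .$$

If $W$ is centered normal with variance at most one, the function $b\mapsto\mathbb E\sigma(W+b)$ is odd and nondecreasing. On $(0,1)$ its derivative is at least $\Pr(-1\le W\le0)\ge\frac13$. Since $v$ and $q-p$ have the same sign,

$$\mathbb E(Q-P)\varphi_{G+y}\ge\frac\kappa3\int|v|(\sqrt q+\sqrt p)\min\Big(\frac{|v|}{\sqrt s},1\Big)d\lambda .$$

Where $\sqrt q+\sqrt p\ge\sqrt s/2$, the integrand is at least $v^2/2$. Elsewhere $p<s/4$, and consequently $v^2<s/4\le\tau^2|e|^2/3$. The right side is thus at least

$$\frac\kappa6\Big(\|v\|^2-\frac{\tau^2D}3\Big)\ge\frac{\kappa\|v\|^2}9 .$$

As $\|v\|^2\ge2\varepsilon^2$, we obtain $\log U_t(Q)\ge t^2\tau^2\|v\|^2/162\ge t^2\tau^2\varepsilon^2/81$. Hence $E_t/U_t(Q)^2\le\exp(-t^2\tau^2\varepsilon^2/81)$, which is the stated bound. ∎

**Corollary 1.** *Let $\Theta$ be a set of probability measures, $\varepsilon>0$ and $K,D\ge1$. Suppose that for each $r=2^j\varepsilon$, $j\ge0$, the ring $\{Q\in\Theta:r\le h(P,Q)<2r\}$ is a union of at most $K$ sets. Suppose that each of these sets either lies in a ball of radius $r/5$ centered in the ring, or has linear dimension at most $D$. Put*

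$$k(r)=\min(nr^2,\ n^2r^4/D).$$

*There are a universal $c>0$ and a test $\omega$ such that*

$$R^n(1-\omega)\le8K\exp\{-ck(\varepsilon)+3nh^2(P,R)\}\quad\text{for every }R,$$

$$Q^n\omega\le2\exp\{-ck(h(P,Q))\}\quad\text{for }Q\in\Theta\text{ with }h(P,Q)\ge\varepsilon .$$

**Proof.** Take $t=n/52$. On each piece of the ring of radius $r$, the scores just constructed give $E_t/U_t^2\le e^{-c_0k(r)}$ with $c_0$ universal. Apply Theorem 1(ii) with $\alpha=e^{-c_0k(r)/6}$, and let $\omega$ be the infimum of all these tests.

Note that $4k(r)\le k(2r)\le16k(r)$. The second assertion follows with $c=c_0/32$. For the first, put $x=c_0k(\varepsilon)/6$. If $x\ge1$, use $\sum_je^{-4^jx}\le2e^{-x}$. If $x<1$, the asserted bound exceeds one. ∎

With balls alone and $D=1$, this is Theorem 1 of [12] for Hellinger covering numbers, apart from numerical constants. It includes the control of the level on a ball around $P$.

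With $K=1$, it separates $P$ from the rest of any family of linear dimension $D$, with errors at most $\delta\le\frac12$, as soon as $n\varepsilon^2$ exceeds a constant multiple of

$$\sqrt{D\log(1/\delta)}+\log(1/\delta).$$

The covering bound asks for $D+\log(1/\delta)$. The densities may vanish or be unbounded.

Le Cam also uses weak covering numbers, which count tests already known to exist on many observations. We claim no bound on the capacity in terms of those numbers when the likelihood ratios are unbounded.

## 4. Necessity for bounded likelihood ratios

In this section $B$ is nonempty and satisfies the following condition.

(L) Each $Q\in B$ is absolutely continuous with respect to $P$, and $dQ/dP\le1+\Lambda$, where $\Lambda\ge1$.

Put $w_Q=dQ/dP-1$ and $\Gamma(Q,Q')=P(w_Qw_{Q'})$. Define

$$J_t=\inf_\nu\iint e^{t\Gamma(Q,Q')}\,\nu(dQ)\nu(dQ'),$$

where $\nu$ runs over finitely supported probabilities on $B$.

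**Theorem 2.** *Under* (L), *one has $C_{\Lambda t}(B)\le1/J_t$ for all $t>0$. For all $n$,*

$$\tfrac34\,C_{\Lambda n}(B)\ \le\ \frac3{4J_n}\ \le\ \pi_n(P,B)\ \le\ 3\,C_{n/26}(B)^{1/2}\ \le\ 3\,J_{n/(26\Lambda)}^{-1/2}.$$

**Proof.** Take $\nu$ from Lemma 2 for the kernel $e^{t\Gamma}$, and use the scores $w_Q/\Lambda$. For every $Q'\in B$,

$$U_{\Lambda t}(Q')=\int e^{t\Gamma(Q,Q')}\nu(dQ)\ge J_t-\eta .$$

Since the moments $\iint\Gamma^j\,d\nu\,d\nu$ are nonnegative,

$$E_{\Lambda t}=\iint e^{t\Gamma/\Lambda}\,d\nu\,d\nu\le\iint e^{t\Gamma}\,d\nu\,d\nu\le J_t+\eta .$$

Letting $\eta\to0$ proves the first assertion. In view of Theorem 1, only the inequality $\pi_n\ge3/(4J_n)$ remains.

Given $\nu$, let $\ell$ be the density of $\int Q^n\nu(dQ)$ with respect to $P^n$. Then

$$1\le P^n\ell^2=\iint(1+\Gamma)^n\,d\nu\,d\nu\le j,\qquad\text{where } j=\iint e^{n\Gamma}\,d\nu\,d\nu .$$

Averaging the errors of a test over $\nu$ gives

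$$\pi_n(P,B)\ge P^n\min(1,\ell)\ge P^n\Big(\frac\ell j-\frac{\ell^2}{4j^2}\Big)\ge\frac3{4j}.$$

Now optimize over $\nu$. ∎

**Corollary 2.** *Assume* (L) *and let $0<\delta\le\frac14$. Let $N$ be the least $n$ with $\pi_n(P,B)\le\delta$, and let $m$ be the least integer with $J_m\ge9/\delta^2$. Both may be infinite. Then*

$$m/16\le N\le\lceil26\Lambda m\rceil .$$

**Proof.** The upper bound follows from Theorem 2. By (4), $\pi_{16N}\le(2\delta)^8\le\delta^2/16$. Hence $J_{16N}\ge12/\delta^2$. ∎

**Remark 1.** The factor $\Lambda$ in Corollary 2 has the correct order. On a two point space, let one point have mass $\eta/(1+\Lambda)$ under $P$ and mass $\eta$ under $Q$. For $B=\{Q\}$ one has $J_m\ge e^{m\eta\Lambda/2}$, whereas $\pi_n\ge(1-\eta)^n$. Take $\eta$ small.

**Remark 2.** The exponent $k(\varepsilon)$ in Corollary 1 also has the correct order. Following [16], let $P$ be uniform on an even number $D$ of cells, grouped in pairs. For $\varepsilon\le\frac13$, perturb its density by $\pm3\varepsilon$, with opposite signs within each pair. These alternatives have $h\ge\varepsilon$. Independent random signs give

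$$J_n\le[\cosh(18n\varepsilon^2/D)]^{D/2}\le e^{81k(\varepsilon)}.$$

**Remark 3.** Condition (L) need only hold approximately. Suppose that each $Q\in B$ is within variation distance $\eta/n$ of a measure satisfying (L). Replacing $Q$ by that measure changes $\pi_n$ by at most $\eta$, and $\log U_{\Lambda n}$ by at most $2\Lambda\eta$. Therefore

$$\pi_n(P,B)\ge\tfrac34e^{-4\Lambda\eta}C_{\Lambda n}(B)-\eta .$$

## 5. An application to posterior distributions

Let $\{P_\theta;\theta\in\Theta\}$ be a family containing $P$, and let $\mu$ be a prior probability on $\Theta$. Subsets of $\Theta$ are identified with the corresponding sets of measures. Put $V(r)=\{\theta:h(P,P_\theta)\le r\}$. We make two assumptions.

(A1) The family is dominated, with jointly measurable densities $p_\theta$.

(A2) There is a number $b$ such that $\mu[V(2r)]\le b\,\mu[V(r)]$ for all $r>0$.

The second is the doubling condition on the prior used in [12]. No restriction is placed on the dimension of $\Theta$. Write

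$$v_n=\mu[V(n^{-1/2})]>0,\qquad W_n(z)=\Theta\setminus V(zn^{-1/2}),$$

and let $F_n$ be the posterior distribution. Consider the following properties.

(a) For every $\eta>0$ there is a $z$ such that $\limsup_nP^n\{F_n[W_n(z)]>\eta\}\le\eta$.

(b) For every $\eta>0$ there is a $z$ such that, for all large $n$, some measurable $B_n\subset\Theta$ satisfies

$$\pi_n(P,B_n)\le\eta,\qquad\mu[W_n(z)\setminus B_n]\le\eta v_n .$$

(c) The same as (b), with $C_n(B_n)\le\eta$ in place of $\pi_n(P,B_n)\le\eta$.

**Theorem 3.** *Under* (A1) *and* (A2), *properties* (a) *and* (b) *are equivalent, and* (c) *implies both. If the family satisfies* (L), *all three are equivalent.*

**Proof.** By (A2), changing $n$ by a bounded factor changes $v_n$ by a bounded factor. Theorem 1, applied to $B_{\lfloor n/26\rfloor}$, therefore shows that (c) implies (b). Under (L), Theorem 2 applied to $B_{\lfloor n/\Lambda\rfloor}$ and the monotonicity of $C_t$ give the converse.

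For the equivalence of (a) and (b), put

$$Z_n(A)=v_n^{-1}\int_A\prod_{i\le n}\frac{p_\theta(X_i)}{p(X_i)}\,\mu(d\theta),$$

so that $F_n(A)=Z_n(A)/Z_n(\Theta)$. Let (a′) be property (a) with $Z_n$ in place of $F_n$. By (A2), for each $z>0$ the ratio $\mu[V(zn^{-1/2})]/v_n$ lies between two positive constants. Call the upper one $c(z)$.

*Equivalence of* (a) *and* (a′). Let $M$ be the $\mu$-average of $P_\theta^n$ over $V(yn^{-1/2})$. Since $h^2(P^n,P_\theta^n)\le nh^2(P,P_\theta)$, the variation distance between $M$ and $P^n$ is at most $\sqrt2\,y$. Thus $P^n\{dM/dP^n<\frac12\}\le2\sqrt2\,y$. It follows that $Z_n(\Theta)$ is almost surely positive and that $1/Z_n(\Theta)$ is bounded in probability. Hence (a′) implies (a).

Conversely, when $F_n[W_n(z)]\le\frac12$ one has $Z_n(\Theta)\le2Z_n[V(zn^{-1/2})]$, and the right side has expectation at most $2c(z)$. So (a) makes $Z_n(\Theta)$ bounded in probability, and then implies (a′).

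*Property* (a′) *implies* (b). Choose $z$ so that, for large $n$, the event

$$A_n=\Big\{\prod_ip(X_i)>0,\ \ Z_n[W_n(z)]\le\eta^2/2\Big\}$$

has $P^n$-probability at least $1-\eta/2$. By Fubini's theorem,

$$\int_{W_n(z)}P_\theta^n(A_n)\,\mu(d\theta)\le\eta^2v_n/2 .$$

The set $B_n=\{\theta:P_\theta^n(A_n)\le\eta/2\}$ has the required properties, by Markov's inequality.

*Property* (b) *implies* (a′). Fix $\eta\le\frac16$, and let (b) hold with the number $z$ for all sample sizes at least $n_0\ge1$. For large $n$ put $n_i=\lfloor n/(2\cdot4^i)\rfloor$, and let $I$ be the last index with $n_i\ge n_0$. Then $n_I<4n_0$, and for $0\le i\le I$,

$$n_i\ge n/4^{i+1},\qquad v_{n_i}\le b^{i+1}v_n .$$

By (4), there is a test of $P$ against $B_{n_i}$, on $n$ observations, whose two errors are at most $(3\eta)^{4^i}$. Let $\omega$ be the minimum of these tests. Then $P^n(1-\omega)\le6\eta$.

Assign to $\theta$ the first index $i$ for which $\theta\notin B_{n_i}$, or the index $I+1$ if there is none. A point of index $i$ has $P_\theta^n\omega\le\beta_i$, where $\beta_0=1$ and $\beta_i=2^{-4^{i-1}}$ for $i\ge1$.

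A point of index $i\le I$ lies in $W_{n_i}(z)\setminus B_{n_i}$ or in $V(zn_i^{-1/2})$. The first set has mass at most $\eta v_{n_i}$. The second has mass at most $c(z)v_{n_i}$, and it meets $W_n(z')$ only if $2^{i+1}z>z'$. The points of index $I+1$ have mass at most $1\le b^{I+1}v_n/v_{4n_0}$. Therefore

$$P^n\{\omega Z_n[W_n(z')]\}\le\eta\sum_{i\ge0}b^{i+1}\beta_i+c(z)\sum_{i:\,2^{i+1}z>z'}b^{i+1}\beta_i+\frac{b^{I+1}\beta_{I+1}}{v_{4n_0}} .$$

The first series has a finite sum $s_b$ depending only on $b$. The second term is at most $\eta$ for large $z'$. The third tends to zero as $n\to\infty$. Consequently

$$\limsup_nP^n\{Z_n[W_n(z')]>\eta^{1/2}\}\le6\eta+(s_b+1)\eta^{1/2}.$$

Since $\eta$ is arbitrary, (a′) follows. ∎

Property (a) is the conclusion of Theorem 2 of [12]. The testing and covering assumptions made there yield (b) with $B_n=W_n(z)$. Theorem 3 thus contains that result for a fixed prior on a dominated family. Under (L) it states exactly what is required: outside a ball of radius of order $n^{-1/2}$, the parameter set must split into a part of small capacity and a part whose prior mass is small compared with $v_n$.

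## 6. Gaussian shifts

Gaussian families do not satisfy (L), but the same idea applies to them with a better constant. Let $P$ be the law of a sequence $G$ of independent standard normal variables. For a nonempty $T\subset\ell_2$, let $B$ consist of the laws of $\theta+G$, $\theta\in T$. Define $J_t$ as in Section 4, with $\Gamma(\theta,\theta')=\langle\theta,\theta'\rangle$.

Put $\mathcal T_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,G)$. We use the following case of Borell's inequality [6], which does not depend on the dimension. If $f\ge0$, $s>0$ and $\rho^2\le1/(2+2s)$, then

$$\mathbb E\,[\mathcal T_\rho f(G)]^{-s}\le\big[\mathbb E f(G)^{1/2}\big]^{-2s}.\tag{5}$$

**Proposition 2.** *For every $T$ and all positive integers $m$ and $n>2m$,*

$$\pi_m(P,B)\ge\frac3{4J_m},\qquad\pi_n(P,B)\le2\,J_m^{-(1-2m/n)}.$$

*If instead $m<n<2m$, there is a sequence of sets $T$ along which $J_m\to\infty$ and $\pi_n(P,B)\to1$.*

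**Proof.** The likelihood ratio of a mixture on $m$ observations has second moment $\iint e^{m\Gamma}d\nu\,d\nu$. The lower bound follows as in Theorem 2.

Let $g\ge0$ be the element of least norm in the closed convex hull, in $L_2(P)$, of the likelihood ratios of the shifts $\sqrt m\,\theta$, $\theta\in T$. Then $Pg^2=J_m$. The projection inequality gives $\mathbb Eg(\sqrt m\,\theta+G)\ge J_m$ for all $\theta\in T$.

Put $\rho^2=m/n$, $1+s=n/(2m)$ and $S=\mathcal T_\rho(g^2)(n^{-1/2}\sum_iX_i)$. Under $P$ the mean of $S$ is $J_m$. Under $\theta$, inequality (5) with $f=g^2(\sqrt m\,\theta+\cdot)$ gives $\mathbb ES^{-s}\le J_m^{-2s}$. Reject when $S\ge J_m^{(1+2s)/(1+s)}$. Each error is then at most $J_m^{-s/(1+s)}$, and $s/(1+s)=1-2m/n$.

For the last assertion, choose $1<\kappa<2m/n$. Let $T$ consist of $d$ orthogonal vectors with $m|\theta|^2=\kappa\log d$. Then $J_m=1-1/d+d^{\kappa-1}\to\infty$ as $d\to\infty$.

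On $n$ observations, the likelihood ratio $\ell$ of the uniform mixture is an average of $d$ independent lognormal variables of mean one. For $1<r\le2$, the $r$th absolute moment of a sum of independent centered variables is at most twice the sum of their $r$th absolute moments. Hence

$$P^n|\ell-1|^r=O\big(d^{(r-1)(r\kappa n/(2m)-1)}\big).$$

This tends to zero when $r$ is close to one, so $\pi_n(P,B)\to1$. ∎

Taking $n=4m$ shows that Corollary 2 holds for Gaussian shifts, with the upper bound $4m$. Now let $(P,B)$ be any problem satisfying (L), with $L_2(P)$ separable, and regard the functions $w_Q$ as Gaussian shifts. The two problems have the same $J_t$. At every error level $\delta\le\frac14$ they therefore require the same number of observations, up to factors depending only on $\Lambda$. This comparison concerns tests of one simple hypothesis, and is weaker than the asymptotic equivalence of Nussbaum [15]. On the other hand, it holds at every sample size and requires no smoothness.
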